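# Tree certificates and renormed convex programs for computable performance analysis of block-sparsity recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we derive computable error bounds for block-sparsity recovery whose range of validity is nearly unaffected by the block length $n$. Tang and Nehorai bounded the recovery error by goodness measures of the sensing matrix, and estimated these measures by the fixed point of a semidefinite relaxation. We show that their relaxation can lose a factor of order $\sqrt n$ in the certified block-sparsity level. We replace it by a tree of depth $t$, which determines both an error bound and the block norms used for recovery. For every sensing matrix, the new fixed point is at most the old one and the loss is at most $n^{1/(2t)}$. For fixed $t$ all the programs have polynomial size. Under the strong exponential time hypothesis, the trade-off between loss and verification time is optimal up to one factor of the number of blocks, whichever recovery algorithm is being certified.

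**Keywords:** Block-sparsity recovery · Verifiable conditions · Fixed points · Semidefinite programming · Fine-grained complexity

## 1 Introduction

Many problems in array processing, radar, and multi-band sampling concern signals whose nonzero entries occupy a few known groups of coordinates. Such a signal $x\in\mathbb R^{np}$ consists of $p$ blocks of length $n$, at most $k$ of which are nonzero. It is observed as
$$y=Ax+w, \tag{1}$$
with sensing matrix $A\in\mathbb R^{m\times np}$ and noise $w$. The standard estimators penalize the sum of the Euclidean norms of the blocks. Their errors are controlled by the block restricted isometry property [2], for which no efficient test is known. When $A$ is dictated by a physical device, one needs a bound that can be computed from $A$.

Tang and Nehorai [1] introduced goodness measures $\omega_\diamond(Q,s)$ for this purpose. These are positive when $s$ is below a threshold $s^*$, and they bound the recovery error when $2k<s^*$. The main theorem of [1], Theorem 4, bounds $1/\omega_\diamond$ by the fixed point of a function defined through semidefinite programs. It applies only below a second threshold $s_*\le s^*$. The two thresholds agree for $n=1$ [3], but for longer blocks their ratio was not estimated. We show that it can be of order $\sqrt n$, even when $A$ is a union of two orthonormal bases.

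Our contributions are as follows. The principal one is a hierarchy of fixed point bounds whose first level is the relaxation of [1]. Level $t$ has $O(p^{t+1})$ matrix inequalities, its fixed point is never larger than that of [1], and it certifies stable recovery for every $A$ whenever
$$2k<n^{-1/(2t)}s^*.$$
Thus the loss $\sqrt n$ becomes $n^\epsilon$ at polynomial size, and $1+\epsilon$ at quasi-polynomial size. The certified estimators are the usual convex programs, with the Euclidean block norms replaced by norms read off from the certificate. Next, we show that in the noise-free case the same guarantee holds relative to the best of *all* block norms. Finally, we prove that loss $O(n^{1/(2t)})$ can be attained in time essentially $p^{t+1}$. Under the strong exponential time hypothesis, the two exponents cannot both be lowered.

The closest work besides [1] is that of Juditsky, Kılınç Karzan, Nemirovski, and Polyak [4], extended in [5]. Their condition $\mathbf Q_{s,\infty}$ is exactly tractable for $\ell_\infty$ block norms. For Euclidean block norms they use a sufficient condition, which fails at $k=2$ on the matrix of Section 5.1. On that matrix level $t$ certifies $k$ of order $n^{1/2-1/(2t)}$. Recent work on computable bounds [6] and on computed rescalings of the LASSO penalty [7] concerns ordinary sparsity.

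We borrow two main ideas. The first is that bounding a single linear functional by duality loses nothing [3]. The second comes from the theory of the joint spectral radius. There, products of length $t$ and maxima of quadratic norms reduce an ellipsoidal loss $\sqrt n$ to its $t$th root [8, 9, 10]. In our problem no family of matrices is given, and each step must be chosen according to all the preceding ones. The lower bound uses Williams' splitting of a satisfiability instance [11]. Fine-grained lower bounds for the different task of sparse regression appear in [12].

The paper proceeds as follows. Section 2 fixes the notation and the estimators, and Section 3 bounds their errors. Section 4 constructs the certificates and states the main theorem. Section 5 treats sharpness, and Section 6 concludes. The proofs are collected in Section 7.

## 2 Notations, Measurement Model, and Recovery Algorithms

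We write $z_j\in\mathbb R^n$ for the $j$th block of $z$, and $A_j$ for the corresponding columns of $A$. Throughout, $p\ge2$ and $\operatorname{Ker}A\ne\{0\}$. For matrices, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. A star on a norm denotes its dual, and $\delta_{ij}$ is the Kronecker symbol.

For a family $N=(N_1,\dots,N_p)$ of norms on $\mathbb R^n$, put
$$\|z\|_{N,1}=\sum_jN_j(z_j),\qquad \|z\|_{N,\infty}=\max_jN_j(z_j).$$
When every $N_j$ is Euclidean, we write $\|z\|_{\mathrm b1}$ and $\|z\|_{\mathrm b\infty}$. We call $N$ *dominating* if $N_j(v)\ge\|v\|_2$ for all $j$ and $v$. We set $\Delta(N)=\max\{N_j(v):1\le j\le p,\ \|v\|_2=1\}$.

The signal $x$ in (1) is $k$-block-sparse. We consider Basis Pursuit, the Dantzig selector, and the LASSO in the norms $N$:
$$\begin{aligned}
&N\text{-BP:}&&\min_z\|z\|_{N,1}\quad\text{s.t. }\|y-Az\|_2\le\varepsilon,\\
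&N\text{-DS:}&&\min_z\|z\|_{N,1}\quad\text{s.t. }\|A^T(y-Az)\|_{\mathrm b\infty}\le\mu,\\
&N\text{-LASSO:}&&\min_z\tfrac12\|y-Az\|_2^2+\mu\|z\|_{N,1}.
\end{aligned}$$
The Euclidean family gives the programs studied in [1]. In what follows, $(Q,\diamond)$ stands for either $(A,2)$ or $(A^TA,\mathrm b\infty)$, and $Q_j$ is the $j$th column block of $Q$.

## 3 Performance Bounds on the Block-$\ell_\infty$ Norms of the Recovery Errors

In this section, we extend the goodness measures and error bounds of [1] to general block norms.

**Definition 1.** For $s\ge1$, let
$$\omega^N_\diamond(Q,s)=\min_{z\ne0,\ \|z\|_{N,1}\le s\|z\|_{N,\infty}}\frac{\|Qz\|_\diamond}{\|z\|_{N,\infty}},\qquad s^*(N)=\min_{z\ne0,\ Az=0}\frac{\|z\|_{N,1}}{\|z\|_{N,\infty}}.$$
For the Euclidean family we write $\omega_\diamond(Q,s)$ and $s^*$.

By compactness, $\omega^N_\diamond(Q,s)>0$ exactly when $s<s^*(N)$. Every nonzero kernel vector has at least $s^*(N)$ nonzero blocks, so $1\le s^*(N)\le p$.

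**Proposition 1.** *Let $N$ be dominating, and suppose $\omega_\diamond^N(Q,s)\ge1/\eta$ with $\eta>0$. Let $\hat x$ be a solution of the program in question.*

1. *If $Q=A$, $s=2k$, and $\|w\|_2\le\varepsilon$, then the $N$-BP satisfies $\|\hat x-x\|_{\mathrm b\infty}\le2\varepsilon\eta$.*
2. *If $Q=A^TA$, $s=2k$, and $\|A^Tw\|_{\mathrm b\infty}\le\mu$, then the $N$-DS satisfies $\|\hat x-x\|_{\mathrm b\infty}\le2\mu\eta$.*
3. *If $Q=A^TA$, $s=2k/(1-\kappa)$, and $\|A^Tw\|_{\mathrm b\infty}\le\kappa\mu$, where $\kappa\in(0,1)$ and $\mu>0$, then the $N$-LASSO satisfies $\|\hat x-x\|_{\mathrm b\infty}\le(\Delta(N)+\kappa)\mu\eta$.*

*In each case $\|\hat x-x\|_2$ is at most $\sqrt s$ times the stated bound.*

The proof, which follows that of [1, Theorem 1], is in Section 7.1. It remains to compute $N$ and $\eta$ together.

## 4 Verification and Computation by Trees

### 4.1 Verification of exact recovery

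The verifiable threshold of [1] is defined by
$$\frac1{s_*}=\max_i\min_{P_i}\max_j\|\delta_{ij}I_n-P_i^TQ_j\|_2. \tag{2}$$
Instead of taking the spectral norm of each residual in (2), we correct the residual again.

Fix $t\ge1$. A *word* is a sequence $\nu=(i_0,\dots,i_\ell)$ of block indices with $0\le\ell\le t$. Its depth is $|\nu|=\ell$, and its last letter is $\bar\nu=i_\ell$. Appending $j$ gives the word $\nu j$. A word is a *root* if $\ell=0$, *internal* if $\ell<t$, and a *leaf* if $\ell=t$.

**Definition 2.** A *tree* assigns to each internal word $\nu$ a matrix $P_\nu$ of the same size as $Q_1$. Its residuals are the $n\times n$ matrices
$$W_{(i)}=I_n,\qquad W_{\nu j}=\delta_{\bar\nu j}W_\nu-P_\nu^TQ_j. \tag{3}$$
The threshold $s_t$ is defined by
$$s_t^{-t}=\min_{\text{trees}}\ \max_{\text{leaves }\nu}\|W_\nu\|_2.$$

The residuals are affine in the matrices $P_\nu$, so $s_t$ is found by semidefinite programming. It is the same for both choices of $Q$, because $A$ and $A^TA$ have the same row space. Also $s_1=s_*$. For every internal word and every $z$, (3) gives
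$$W_\nu z_{\bar\nu}=\sum_jW_{\nu j}z_j+P_\nu^TQz. \tag{4}$$

Depth helps because each step can contract the *Frobenius* norm by any factor below $s^*$.

**Lemma 1.** *Let $1\le S<s^*$ and $\omega=\omega_\diamond(Q,S)$. For every $i$ and every $W\in\mathbb R^{n\times n}$, there is a matrix $P$, with columns $h_1,\dots,h_n$, such that*
$$\max_j\|\delta_{ij}W-P^TQ_j\|_F\le\frac{\|W\|_F}{S},\qquad \sum_a(\|h_a\|_\diamond^*)^2\le\frac{\|W\|_F^2}{\omega^2}.$$
*For $(Q,\diamond)=(A,2)$, one may also require $\|P\|_2\le\|W\|_2/\omega$.*

See Section 7.2 for the proof. Applying the lemma at each internal word, starting from the roots, produces a tree with
$$\|W_\nu\|_F\le\sqrt n\,S^{-|\nu|}. \tag{5}$$
We call it a *greedy tree at $S$*. The factor $\sqrt n=\|I_n\|_F$ is paid once and is shared among the $t$ steps.

**Proposition 2.** *We have $s_t\ge\max\{s_*,\,n^{-1/(2t)}s^*\}$. Moreover, let $s>0$, and suppose a tree satisfies $s^t\|W_\nu\|_2\le1$ at all leaves. Then*
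$$N_j(v)=\max\{s^{|\nu|}\|W_\nu v\|_2:\nu\text{ internal},\ \bar\nu=j\} \tag{6}$$
*defines a dominating family, and for all $z$,*
$$\|z\|_{N,\infty}\le\frac1s\|z\|_{N,1}+\max_{\nu\text{ internal}}s^{|\nu|}\|P_\nu^TQz\|_2. \tag{7}$$
*In particular, $s^*(N)\ge s$.*

The proof is in Section 7.3. Hence the $N$-BP is exact on noise-free data for $2k<s$.

### 4.2 Fixed point theory for computing the error bounds

To account for noise, we need a computable bound $\pi(P)$ on the norm of $P^T$ from $\|\cdot\|_\diamond$ to $\|\cdot\|_2$. For $\diamond=2$, take $\pi(P)=\|P\|_2$. For $\diamond=\mathrm b\infty$, take the standard semidefinite bound (cf. [13])
$$\pi(P)^2=\min\Big\{\sum_l\lambda_l:\ PP^T\preceq\operatorname{diag}(\lambda_1I_n,\dots,\lambda_pI_n)\Big\}.$$

**Lemma 2.** *The function $\pi$ is a semidefinite representable norm. If $P$ has columns $h_a$, then*
$$\|P^Tv\|_2\le\pi(P)\|v\|_\diamond,\qquad \pi(PB)\le\pi(P)\|B\|_2,\qquad \|P\|_2^2\le\pi(P)^2\le\sum_a(\|h_a\|_\diamond^*)^2.$$
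*For $\diamond=\mathrm b\infty$, it is at most the bound $\sum_l\|P^l\|_2$ used in [1], where the $P^l$ are the row blocks of $P$.*

The proof is in Section 7.4. Given $s>1$, $\eta>0$, and a tree, define the costs
$$c_\nu=\eta\|W_\nu\|_2\quad(\nu\text{ a leaf}),\qquad c_\nu=s\max_jc_{\nu j}+\pi(P_\nu)\quad(\nu\text{ internal}), \tag{8}$$
and let
$$g_{s,t}(\eta)=\min_{\text{trees}}\max_ic_{(i)}.$$
Replacing the equalities in (8) by inequalities shows that $g_{s,t}(\eta)$ is computed by $p$ semidefinite programs, one per root. Each has $O(p^t)$ matrix inequalities. For $t=1$, this is the function $g_s$ of [1] when $\diamond=2$, and it is at most the function $h_s$ of [1] when $\diamond=\mathrm b\infty$.

**Proposition 3.** *For $1<s<s_t$, the following hold on $(0,\infty)$.*

1. *$g_{s,t}$ is continuous and nondecreasing.*
2. *$g_{s,t}$ has a unique fixed point $\eta_t=\eta_t(Q,s)$.*
3. *$g_{s,t}(\eta)>\eta$ for $\eta<\eta_t$, and $g_{s,t}(\eta)<\eta$ for $\eta>\eta_t$.*
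4. *The iteration $\eta\leftarrow g_{s,t}(\eta)$ converges monotonically to $\eta_t$ from every starting point.*

The proof is in Section 7.5. Property 3 also allows bisection.

Now take any $\eta\ge\eta_t$ and a tree whose root costs are at most $\eta$. Define the dominating family
$$N_j(v)=\max\Big(\{\|v\|_2\}\cup\Big\{\frac{\eta}{c_\nu}\|W_\nu v\|_2:\ 0<|\nu|<t,\ \bar\nu=j,\ c_\nu>0\Big\}\Big). \tag{9}$$
With these norms, the three estimators are second-order cone programs with $O(p^t)$ cones. For $t=1$ the norms are Euclidean. Our main result is the following.

**Theorem 1.** *Let $A$ be any sensing matrix, and let $t\ge1$ and $s>1$.*

*(a) If $s<s_t$, the norms (9) satisfy $\omega_\diamond^N(Q,s)\ge1/\eta$. In particular, the error bounds of Proposition 1 hold with $\eta=\eta_t(Q,s)$.*

*(b) If $s<s_*$, then $s<s_t$, and $\eta_t(Q,s)$ is at most the fixed point in [1, Theorem 4].*

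*(c) Let $\theta\in(0,1)$ and $S=n^{1/(2t)}s/\theta$. If $S<s^*$, then $s<s_t$ and*
$$\eta_t(A,s)\le\frac{n^{1/2-1/(2t)}}{(1-\theta)\,\omega_2(A,S)},\qquad \eta_t(A^TA,s)\le\frac{n^{1/2}}{(1-\theta)\,\omega_{\mathrm b\infty}(A^TA,S)}.$$

The proof is in Section 7.6. The choice $t\ge1/(2\epsilon)$ makes the loss in block-sparsity at most $n^\epsilon$. The choice $t\ge(\ln n)/(2\epsilon)$ makes it at most $e^\epsilon$. At $t=1$, the first inequality in (c) is an approximation guarantee for the original algorithm of [1].

The certificate also checks the output of any other method. Suppose $2k<s_t$ and $\|w\|_2\le\varepsilon$, and let $\tilde x$ be any $k$-block-sparse vector, such as a thresholded Euclidean Basis Pursuit solution. Since $\tilde x-x$ has at most $2k$ nonzero blocks, (a) gives
$$\|\tilde x-x\|_{\mathrm b\infty}\le\eta_t(A,2k)\,(\|y-A\tilde x\|_2+\varepsilon).$$

### 4.3 Gaussian noise

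The powers of $n$ in Theorem 1(c) are a cost paid for arbitrary bounded noise. Gaussian noise already has size about $\sigma\sqrt n$ in each block, and for long blocks we incur no further such cost. As in the regular recovery of [4], we use the matrices $P_\nu$ to measure the fit to the data.

Let $w\sim\mathcal N(0,\sigma^2I_m)$, $Q=A$, and $s=4k\le s_t$. For $\alpha\in(0,1)$, put $\Gamma=\sqrt{2\ln(2p^t/\alpha)}$. Solve the semidefinite program
$$\varrho=\sigma\min\ \max_{\nu\text{ internal}}s^{|\nu|}\big(\|P_\nu\|_F+\Gamma\|P_\nu\|_2\big),$$
where the minimum is over trees with $s^t\|W_\nu\|_2\le1$ at all leaves. For an optimal tree and the norms (6), let $\hat x$ solve
$$\min_z\|z\|_{N,1}\quad\text{s.t.}\quad s^{|\nu|}\|P_\nu^T(y-Az)\|_2\le\varrho\ \text{ for all internal }\nu.$$

**Theorem 2.** *With probability at least $1-\alpha$, the bound $\|\hat x-x\|_{\mathrm b\infty}\le4\varrho$ holds for all $k$-block-sparse $x$ simultaneously. If $S=4kn^{1/(2t)}<s^*$, then $4k\le s_t$ and*
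$$\varrho\le\frac{\sigma\sqrt n\,\big(1+\Gamma n^{-1/(2t)}\big)}{\omega_2(A,S)}.$$

The proof is in Section 7.7. For $n\ge\Gamma^{2t}$, the computed bound is at most $8\sigma\sqrt n/\omega_2(A,S)$. By comparison, the Basis Pursuit bound of [1] is of order $\sigma\sqrt m/\omega_2(A,2k)$ for this noise, even if $\omega_2$ is known exactly.

### 4.4 Optimization over all block norms

Once the norms may vary, the natural benchmark is $\sup_Ns^*(N)$. We compete with it by making the root matrices variables, a linearization familiar from feedback synthesis [14]. Take $Q=A$, replace $W_{(i)}=I_n$ in (3) by $W_{(i)}=M_i$, and consider the system
$$M_i\succeq I_n,\qquad \begin{pmatrix}M_{i_0}&s^tW_\nu\\ s^tW_\nu^T&M_{i_t}\end{pmatrix}\succeq0\quad\text{for every leaf }\nu=(i_0,\dots,i_t). \tag{10}$$
These are linear matrix inequalities in the $M_i$ and the $P_\nu$ jointly.

**Theorem 3.** *Let $s>0$. A solution of (10) yields an explicit family $N$ with $s^*(N)\ge s$. Conversely, (10) is feasible whenever some family of norms $N'$ satisfies $s^*(N')\ge n^{1/(2t)}s$.*

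The proof is in Section 7.8. The family $N'$ need not be known or efficiently computable.

## 5 Sharpness of the Bounds

### 5.1 A matrix on which one level fails

The first level loses at most $\sqrt n$ by Proposition 2. This order is attained, and no linear rescaling of the blocks removes the loss.

**Proposition 4.** *There is $c>0$ such that, for every large $n$, some union $A$ of two orthonormal bases of $\mathbb R^{2n^2}$, divided into $p=4n$ blocks of length $n$, has the following properties.*

1. *$\omega_2(A,c\sqrt n)\ge1/18$. Hence $s^*>c\sqrt n$ and $s_t>c\,n^{1/2-1/(2t)}$.*
2. *For all invertible $B_1,\dots,B_p$, the matrix $[A_1B_1^{-1},\dots,A_pB_p^{-1}]$ has $s_*\le1+\sqrt2$.*
3. *For all $P_1,\dots,P_p$, some column of the array $(\|\delta_{ij}I_n-P_i^TA_j\|_2)_{ij}$ has two entries whose sum is at least $1/2$.*

The proof is in Section 7.9. The verifiable condition for Euclidean blocks in [4, Section 5] requires, in its weakest form, that the $k$ largest entries of each such column sum to less than $1/2$. Thus neither that condition nor the one in [1] certifies $k=2$ here. Level two already certifies $k$ of order $n^{1/4}$.

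### 5.2 The cost of verification

A *verifier* is an algorithm that maps a rational matrix $A$ to a number $\hat s$ such that every nonzero kernel vector has at least $\hat s$ nonzero blocks. Any test certifying that some decoder recovers all $k$-block-sparse signals gives a verifier, with $\hat s=2k+1$.

We use the randomized strong exponential time hypothesis (SETH) [15]. It states that for every $\epsilon>0$ there is $r$ such that $r$-SAT on $V$ variables has no bounded-error algorithm running in time $O(2^{(1-\epsilon)V})$. Below, "poly" denotes a polynomial in $m$, $n$, $\log p$, and the largest bit length of an entry of $A$.

**Theorem 4.** *Fix $t\ge1$.*

*(a) There is a deterministic verifier with $\hat s\ge\frac13n^{-1/(2t)}s^*$ that runs in time $p^{t+1}\,\mathrm{poly}$.*

*(b) Assume SETH, and let $0\le\gamma<1/(2t)$, $c>0$, and $\epsilon>0$. No verifier with $\hat s\ge c\,n^{-\gamma}s^*$ for all $A$ runs in time $p^{t+1-\epsilon}\,\mathrm{poly}$.*

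The proof is in Section 7.10. Under SETH, the optimal exponent of $p$ for loss $n^\gamma$, where $0<\gamma<1/2$, therefore lies between $\lceil1/(2\gamma)\rceil$ and $\lceil1/(2\gamma)\rceil+1$. In particular, no polynomial-time condition has loss $n^{o(1)}$.

## 6 Conclusions

We replaced a single semidefinite relaxation by a tree and let the tree determine the block norms of the estimator. This reduces the loss in certified block-sparsity from $\sqrt n$ to any fixed positive power of $n$ at polynomial cost. Under SETH, the exponent of the verification time is within one of the best possible.

The a priori guarantees at levels $t\ge2$ concern the renormed programs. Their benchmark is the goodness measure, which may lie well below the exact recovery threshold. We do not know whether the powers of $n$ in Theorem 1(c) are necessary, or whether the factor $\Delta(N)$ can be removed from the LASSO bound.

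## 7 Appendix: Proofs

### 7.1 Proof of Proposition 1

Let $h=\hat x-x$. The triangle inequality on the nonzero blocks of $x$ gives
$$\|\hat x\|_{N,1}\ge\|x\|_{N,1}+\|h\|_{N,1}-2k\|h\|_{N,\infty}. \tag{11}$$
In the first two cases $x$ is feasible, so $\|h\|_{N,1}\le2k\|h\|_{N,\infty}$. Also $\|Ah\|_2\le2\varepsilon$ in the first case, and $\|A^TAh\|_{\mathrm b\infty}\le2\mu$ in the second.

For the LASSO, comparing objective values gives
$$\mu\|\hat x\|_{N,1}\le\mu\|x\|_{N,1}+\langle A^Tw,h\rangle\le\mu\|x\|_{N,1}+\kappa\mu\|h\|_{N,1}.$$
With (11), this yields $(1-\kappa)\|h\|_{N,1}\le2k\|h\|_{N,\infty}$. By optimality, $A_j^T(y-A\hat x)/\mu$ is a subgradient of $N_j$, so its Euclidean norm is at most $\Delta(N)$. Thus $\|A^TAh\|_{\mathrm b\infty}\le(\Delta(N)+\kappa)\mu$.

In every case $\|h\|_{N,1}\le s\|h\|_{N,\infty}$. Hence $\|h\|_{\mathrm b\infty}\le\|h\|_{N,\infty}\le\eta\|Qh\|_\diamond$. Finally, $\|h\|_2^2\le\|h\|_{N,1}\|h\|_{N,\infty}\le s\|h\|_{N,\infty}^2$. ∎

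### 7.2 Proof of Lemma 1

By Definition 1, every $z$ satisfies
$$\|z_i\|_2\le\max\{\|z\|_{\mathrm b1}/S,\ \|Qz\|_\diamond/\omega\}. \tag{12}$$
For $u\in\mathbb R^n$, the functional $u^Tz_i$ is therefore at most $\|u\|_2(\|z\|_{\mathrm b1}/S+\|Qz\|_\diamond/\omega)$. The latter is the support function of the compact convex set
$$\{v+Q^Th:\ \|v\|_{\mathrm b\infty}\le\|u\|_2/S,\ \|h\|_\diamond^*\le\|u\|_2/\omega\}.$$
This set must then contain the vector with $u$ in block $i$ and zeros elsewhere. So some $h$ satisfies $\|h\|^*_\diamond\le\|u\|_2/\omega$ and $\|\delta_{ij}u-Q_j^Th\|_2\le\|u\|_2/S$ for all $j$. Choose such an $h_a$ for each row of $W$ and sum the squares. This proves the first assertion.

Now let $(Q,\diamond)=(A,2)$, and consider the compact convex set
$$\mathcal P=\{P:\omega^2P^TP\preceq WW^T\}.$$
Its members satisfy both required bounds on $P$, so it suffices to find one with small residuals. Fix a probability vector $\lambda$ with positive entries, and put
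$$Lz=\Big(\frac{Az}\omega,\frac{z_1}{S\sqrt{\lambda_1}},\dots,\frac{z_p}{S\sqrt{\lambda_p}}\Big).$$
By (12) and the Cauchy–Schwarz inequality, $\|z_i\|_2\le\|Lz\|_2$. Extend the map $Lz\mapsto z_i$ by zero on the orthogonal complement of the range of $L$. This gives a contraction $C=[C_0,C_1,\dots,C_p]$ with $CLz=z_i$.

Set $P^T=WC_0/\omega$. Then $P\in\mathcal P$ and $\delta_{ij}W-P^TA_j=WC_j/(S\sqrt{\lambda_j})$. Therefore
$$\min_{P\in\mathcal P}\sum_j\lambda_j\|\delta_{ij}W-P^TA_j\|_F^2\le\frac{\|WC\|_F^2}{S^2}\le\frac{\|W\|_F^2}{S^2}.$$
By continuity, the outer inequality holds for every probability vector. The sum is convex in $P$ and linear in $\lambda$, so the minimax theorem gives one $P\in\mathcal P$ that works for all $j$. ∎

### 7.3 Proof of Proposition 2

Letting $S\uparrow s^*$ in (5) gives $s_t\ge n^{-1/(2t)}s^*$. If $s^*=1$, the zero tree gives $s_t\ge1$ directly.

Given $P_1,\dots,P_p$, put $T_{ij}=\delta_{ij}I_n-P_i^TQ_j$. Define a tree recursively by
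$$P_\nu=P_{\bar\nu}W_\nu^T,\qquad\text{so that}\qquad W_{\nu j}=W_\nu T_{\bar\nu j}. \tag{13}$$
If the $P_i$ are optimal in (2), the leaf residuals have norm at most $s_*^{-t}$. Hence $s_t\ge s_*$.

The roots contribute $\|v\|_2$ to (6), so $N$ is a dominating family of norms. The inequality $s^{|\nu|}\|W_\nu v\|_2\le N_{\bar\nu}(v)$ holds at internal words by definition, and at leaves by the hypothesis. Multiplying (4) by $s^{|\nu|}$ now gives
$$s^{|\nu|}\|W_\nu z_{\bar\nu}\|_2\le\frac1s\sum_jN_j(z_j)+s^{|\nu|}\|P_\nu^TQz\|_2.$$
Maximizing over internal words proves (7). ∎

### 7.4 Proof of Lemma 2

The case $\diamond=2$ is standard, so let $\diamond=\mathrm b\infty$. By the Schur complement, $\pi(P)\le\tau$ if and only if some $\lambda$ satisfies
$$\sum_l\lambda_l\le\tau,\qquad\begin{pmatrix}\operatorname{diag}(\lambda_lI_n)&P\\P^T&\tau I\end{pmatrix}\succeq0.$$
Thus $\pi$ is convex and semidefinite representable, and it is clearly absolutely homogeneous.

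If $PP^T\preceq\operatorname{diag}(\lambda_lI_n)$, then $\|P^Tv\|_2^2\le\sum_l\lambda_l\|v_l\|_2^2$. This gives $\|P^Tv\|_2\le\pi(P)\|v\|_{\mathrm b\infty}$ and $\|P\|_2\le\pi(P)$. The bound on $\pi(PB)$ follows from $PBB^TP^T\preceq\|B\|_2^2PP^T$.

By Cauchy–Schwarz,
$$\|P^Tv\|_2^2\le\Big(\sum_l\|P^l\|_2\Big)\sum_l\|P^l\|_2\|v_l\|_2^2,$$
so $\pi(P)\le\sum_l\|P^l\|_2$. For a single column this reads $\pi(h)\le\|h\|_{\mathrm b1}=\|h\|_\diamond^*$. Since $PP^T=\sum_ah_ah_a^T$, adding the diagonal bounds for the columns proves the remaining inequality. ∎

### 7.5 Proof of Proposition 3

Write $g=g_{s,t}$, and let $\nu_\ell$ be the prefix of $\nu$ of depth $\ell$. Unfolding (8) gives
$$\max_ic_{(i)}=\max_{\text{leaves }\nu}\Big[s^t\eta\|W_\nu\|_2+\sum_{\ell<t}s^\ell\pi(P_{\nu_\ell})\Big]. \tag{14}$$
This expression is continuous and coercive in the tree, so its minimum is attained. It shows that $g$ is nondecreasing and that $g(\eta)/\eta$ is nonincreasing. These two facts imply continuity.

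A tree attaining $s_t$ gives $g(\eta)\le(s/s_t)^t\eta+C$ for a constant $C$. Hence $g(\eta)<\eta$ for large $\eta$.

For the leaf $\nu=(i,\dots,i)$, we have $W_\nu=I_n-\sum_{\ell<t}P_{\nu_\ell}^TQ_i$. Its bracket in (14) is at least
$$s^t\eta+(1-s^t\eta\|Q_i\|_2)\sum_{\ell<t}\|P_{\nu_\ell}\|_2.$$
Hence $g(\eta)\ge s^t\eta>\eta$ for small $\eta$. The set $\{\eta>0:g(\eta)\le\eta\}$ therefore has a least element $\eta_t$, which is a fixed point by continuity.

Take an optimal tree at $\eta_t$, and let $\eta>\eta_t$. If the sum in a bracket of (14) is positive, the bracket divided by $\eta$ is strictly decreasing in $\eta$, so it is now less than one. If the sum vanishes, then $W_\nu$ is $0$ or $I_n$. The second case is excluded by $s^t\eta_t>\eta_t$, so the bracket is zero. Thus $g(\eta)<\eta$, which proves properties 2 and 3.

Since $g$ is nondecreasing, the iterates move toward $\eta_t$ without crossing it. Their limit is a positive fixed point, which proves property 4. ∎

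### 7.6 Proof of Theorem 1

(a) First, $c_\nu=0$ implies $W_\nu=0$. This is clear at leaves. At an internal word, $c_\nu=0$ forces $P_\nu=0$ and $c_{\nu\bar\nu}=0$, so $W_\nu=W_{\nu\bar\nu}=0$ by induction. Together with (8) and (9), this shows that every non-root word satisfies
$$\eta\|W_\nu v\|_2\le c_\nu N_{\bar\nu}(v).$$

Fix $z\neq0$, and put $\Theta=\max\{\|z\|_{N,1}/s,\ \eta\|Qz\|_\diamond\}$. For an internal word, (4) and Lemma 2 give
$$\eta\|W_\nu z_{\bar\nu}\|_2\le\big(\max_jc_{\nu j}\big)\|z\|_{N,1}+\eta\,\pi(P_\nu)\|Qz\|_\diamond\le c_\nu\Theta.$$
At the roots $c_{(i)}\le\eta$, so $\|z_i\|_2\le\Theta$. At the other internal words, the inequality bounds the remaining terms of (9) by $\Theta$. Thus $\|z\|_{N,\infty}\le\Theta$.

If $\|z\|_{N,1}<s\|z\|_{N,\infty}$, it follows that $\|z\|_{N,\infty}\le\eta\|Qz\|_\diamond$. If $\|z\|_{N,1}=s\|z\|_{N,\infty}$, keep one largest block fixed and multiply the others by $1-\epsilon$. Since $s>1$, the new vector satisfies the strict inequality. Letting $\epsilon\downarrow0$ gives the same conclusion for $z$.

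(b) Proposition 2 gives $s<s_t$. Let $\eta$ be the fixed point of [1]. By Lemma 2, there are matrices $P_i$ with $s\eta\max_j\|T_{ij}\|_2+\pi(P_i)\le\eta$, where $T_{ij}=\delta_{ij}I_n-P_i^TQ_j$.

For the tree (13), we claim that $c_\nu\le\eta\|W_\nu\|_2$. This holds at leaves. If it holds at the children of $\nu$, then
$$c_\nu\le\|W_\nu\|_2\Big(s\eta\max_j\|T_{\bar\nu j}\|_2+\pi(P_{\bar\nu})\Big)\le\eta\|W_\nu\|_2.$$
Hence $g_{s,t}(\eta)\le\eta$, and Proposition 3 gives $\eta_t\le\eta$.

(c) Proposition 2 again gives $s<s_t$. Let $\omega=\omega_\diamond(Q,S)$, and take a greedy tree at $S$. By (5),
$$s^\ell\|W_\nu\|_F\le\theta^\ell n^{(t-\ell)/(2t)}\qquad\text{when }|\nu|=\ell. \tag{15}$$
Lemmas 1 and 2 give $\pi(P_\nu)\le\|W_\nu\|_F/\omega$. When $\diamond=2$, the roots also satisfy $\pi(P_{(i)})\le1/\omega$.

Let $K=n^{1/2-1/(2t)}$ for $\diamond=2$, and $K=n^{1/2}$ otherwise. Then $s^\ell\pi(P_\nu)\le\theta^\ell K/\omega$ at every depth $\ell<t$. By (14),
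$$g_{s,t}(\eta)\le\theta^t\eta+\frac K\omega\cdot\frac{1-\theta^t}{1-\theta}.$$
At $\eta=K/((1-\theta)\omega)$, the right side equals $\eta$. Proposition 3 completes the proof. ∎

### 7.7 Proof of Theorem 2

The function $w\mapsto\|P^Tw\|_2$ is $\|P\|_2$-Lipschitz and has mean at most $\sigma\|P\|_F$. By Gaussian concentration, it exceeds $\sigma(\|P\|_F+\Gamma\|P\|_2)$ with probability at most $e^{-\Gamma^2/2}=\alpha/(2p^t)$. There are at most $2p^t$ internal words. Hence, on an event of probability at least $1-\alpha$ that does not depend on $x$, the true signal is feasible.

On this event, (11) gives $\|h\|_{N,1}\le2k\|h\|_{N,\infty}$ for $h=\hat x-x$. Then (7) gives $\|h\|_{N,\infty}\le\frac12\|h\|_{N,\infty}+2\varrho$, which proves the error bound.

For the estimate of $\varrho$, take a greedy tree at $S$. It satisfies (15) with $\theta=1$, so it meets the leaf constraints. By Lemma 1, every internal word satisfies
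$$s^{|\nu|}\|P_\nu\|_F\le\frac{\sqrt n}{\omega_2(A,S)},\qquad s^{|\nu|}\|P_\nu\|_2\le\frac{n^{1/2-1/(2t)}}{\omega_2(A,S)}.$$
For the second inequality at the roots, we used $\|I_n\|_2=1$. ∎

### 7.8 Proof of Theorem 3

Given a solution of (10), define
$$N_j(v)=\max\{s^{\ell}\|M_{i_0}^{-1/2}W_\nu v\|_2:\ \nu=(i_0,\dots,i_\ell)\text{ internal},\ i_\ell=j\}.$$
The roots contribute $\|M_j^{1/2}v\|_2$, so these are norms. At a leaf ending in $j$, (10) gives
$$s^t\|M_{i_0}^{-1/2}W_\nu v\|_2\le\|M_j^{1/2}v\|_2\le N_j(v).$$
For $z\in\operatorname{Ker}A$, multiply (4) by $s^{|\nu|}M_{i_0}^{-1/2}$. As in Section 7.3, this gives $\|z\|_{N,\infty}\le\|z\|_{N,1}/s$.

For the converse, put $S=n^{1/(2t)}s$. On $\operatorname{Ker}A$, the functional $u^Tz_i$ has norm at most $(N_i')^*(u)/S$ with respect to $\|\cdot\|_{N',1}$. By the Hahn–Banach theorem it has an extension of the same norm, and the two functionals differ by an element of the row space of $A$. So some $h$ satisfies
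$$(N_j')^*(\delta_{ij}u-A_j^Th)\le(N_i')^*(u)/S\qquad\text{for all }j. \tag{16}$$

We use John's theorem [16, Theorem 3.1] in the following form. For each norm $N_i'$, there are finitely many vectors $u_{i,a}$ of dual norm one and weights $\lambda_{i,a}>0$ summing to $n$ such that
$$M_i=\sum_a\lambda_{i,a}u_{i,a}u_{i,a}^T\quad\text{satisfies}\quad N_i'(v)^2\le v^TM_iv\quad\text{for all }v.$$

Fix a root $(i)$. Starting from $u_{(i),a}=u_{i,a}$, apply (16) recursively to choose $h_{\nu,a}$, and set $u_{\nu j,a}=\delta_{\bar\nu j}u_{\nu,a}-A_j^Th_{\nu,a}$. Then $(N'_{\bar\nu})^*(u_{\nu,a})\le S^{-|\nu|}$. Define
$$P_\nu^T=\sum_a\lambda_{i,a}u_{i,a}h_{\nu,a}^T,\qquad\text{so that}\qquad W_\nu=\sum_a\lambda_{i,a}u_{i,a}u_{\nu,a}^T.$$
At a leaf ending in $j$, Cauchy–Schwarz gives
$$|\xi^TW_\nu v|\le(\xi^TM_i\xi)^{1/2}\sqrt n\,S^{-t}N'_j(v)\le s^{-t}(\xi^TM_i\xi)^{1/2}(v^TM_jv)^{1/2}$$
for all $\xi$ and $v$. This is the leaf inequality in (10). Multiplying all the $M_i$ and $P_\nu$ by one large constant ensures $M_i\succeq I_n$. ∎

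### 7.9 Proof of Proposition 4

*Construction.* As in Kashin's splitting [17], we use two orthonormal bases of $\mathbb R^n$ in random position. For a Haar orthogonal matrix $U$ and fixed unit vectors $\xi,v$, we have $\Pr(|\xi^TUv|>1/8)\le2e^{-n/128}$ [16, Lemma 2.2]. The unit sphere of $\mathbb R^R$ has a $1/4$-net of size at most $9^R$, and a spectral norm is at most twice the maximum of the bilinear form over two such nets.

Hence some $R\times R$ submatrix of $U$ has norm above $1/4$ with probability at most $2(9en/R)^{2R}e^{-n/128}$. This is less than one for large $n$ if $R=\lfloor c_0n\rfloor$, where $c_0>0$ is a small absolute constant. We may therefore fix bases $\{f_{1,a}\}$ and $\{f_{2,a}\}$ such that
$$\|E_1E_2\|_2\le1/4 \tag{17}$$
whenever each $E_b$ is the orthogonal projection onto the span of $R$ vectors of basis $b$.

The vector $z$ has $2n$ *row blocks* $z_{b,a}$ and $2n$ *column blocks* $z'_{b,a}$, where $b\in\{1,2\}$. Put
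$$X_b=\sum_af_{b,a}z_{b,a}^T,\qquad Y_b=\sum_az'_{b,a}f_{b,a}^T,\qquad X=(X_1,X_2),\quad Y=(Y_1,Y_2).$$
Pairs of matrices carry the Frobenius norm, written $\|\cdot\|$. Define
$$H(Y_1,Y_2)=(Y_1+Y_2,\ Y_1-Y_2)/\sqrt2,\qquad Az=X-HY.$$
Each half of $A$ is an orthogonal matrix, and $H^2=I$.

*Property 1.* Let $\tau=\|z\|_{\mathrm b1}/\sqrt R$ and $r=\|Az\|_2$. Let $E_b$ correspond to the $R$ largest row blocks in group $b$. Then $\sum_b\|(I-E_b)X_b\|_F\le\tau$.

Let $\mathcal L$ be left multiplication by $E_1-E_2$, which is a contraction, and let $Z(X_1,X_2)=(X_1,-X_2)$. We have
$$X_1-(E_1-E_2)X_1=(I+E_2)(I-E_1)X_1+E_2E_1X_1,$$
and the same identity holds with the indices exchanged. By (17),
$$\|(Z-\mathcal L)X\|\le2\tau+\tfrac14\|X\|=:\zeta_1.$$
The column blocks likewise give a contraction $\mathcal R$, acting by right multiplication, with $\|(Z-\mathcal R)Y\|\le2\tau+\frac14\|Y\|$. The map $G=HZH$ exchanges the two members of a pair. Since $\|X-HY\|=r$,
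$$\|(G-\mathcal R)X\|\le2\tau+\tfrac14\|X\|+\tfrac94r=:\zeta_2.$$

The maps $\mathcal L$ and $\mathcal R$ commute with each other and with $G$ and $Z$. Therefore both $GZX$ and $ZGX$ lie within $\zeta_1+\zeta_2$ of $\mathcal L\mathcal RX$. But $GZ=-ZG$ is an isometry, so $\|X\|\le\zeta_1+\zeta_2$. This gives $\|X\|\le8\tau+\frac92r$. Using $\|Y\|\le\|X\|+r$, we obtain
$$\|z\|_{\mathrm b\infty}\le\|z\|_2\le12\|z\|_{\mathrm b1}/\sqrt R+9\|Az\|_2.$$
Thus $\omega_2(A,\sqrt R/24)\ge1/18$.

*Property 2.* Let $i$ range over the row blocks and $j$ over the column blocks, with associated basis vectors $f_i$ and $f_j$. For any $v$, there is a kernel vector whose block $i$ is $v$, whose other row blocks vanish, and whose column blocks are $\pm f_if_j^Tv/\sqrt2$.

Let the matrices $T$ be depth-one residuals for the rescaled matrix. Applying (4) to the rescaled kernel vectors gives
$$B_i=T_{ii}B_i+\frac1{\sqrt2}\sum_j\pm T_{ij}B_jf_if_j^T.$$
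Taking the trace inner product with $B_i$ yields
$$(1-\|T_{ii}\|_2)\|B_i\|_F^2\le\frac1{\sqrt2}\sum_j\|T_{ij}\|_2\,\|B_jf_i\|_2\,\|B_if_j\|_2. \tag{18}$$

Put $\Sigma=\sum_i\|B_i\|_F^2$ and $\Sigma'=\sum_j\|B_j\|_F^2$. Rows and columns play symmetric roles, so we may assume $\Sigma\ge\Sigma'$. Suppose all residuals have norm at most $1/s$. Sum (18) over $i$ and apply Cauchy–Schwarz, using $\sum_i\|Bf_i\|_2^2=\sum_j\|Bf_j\|_2^2=2\|B\|_F^2$. The result is
$$(s-1)\Sigma\le\sqrt{2\Sigma\Sigma'}\le\sqrt2\,\Sigma.$$

*Property 3.* Take all the rescalings to be the identity. If some $\|T_{ii}\|_2\ge1/2$, we are done. Otherwise (18) gives $\sum_j\|T_{ij}\|_2\ge n/\sqrt2$ for each of the $2n$ row blocks. For some $j$, the average of $\|T_{ij}\|_2$ over $i$ is then at least $1/(2\sqrt2)$. The two largest entries of that column sum to at least $1/\sqrt2$. ∎

### 7.10 Proof of Theorem 4

(a) Delete dependent rows of $A$ by Gaussian elimination. Then $A$ has a nonsingular square submatrix that uses all its rows, with least singular value at least $2^{-\mathrm{poly}}$.

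Build a tree starting from the roots. For each nonzero row $u^T$ of an internal residual $W_\nu$, consider the convex function
$$\varphi(h)=\max_j\|\delta_{\bar\nu j}u-A_j^Th\|_2.$$
Its minimum is at most $\|u\|_2/s^*$, by (16) for the Euclidean family with $S=s^*$. A minimizer satisfies $\|A^Th\|_{\mathrm b\infty}\le2\|u\|_2$, so it lies in a ball of radius $2^{\mathrm{poly}}\|u\|_2$.

Since $s^*\le p$, the ellipsoid method [18] finds a rational $h$ with
$$\varphi(h)\le\min\varphi+\|u\|_2/p\le2\|u\|_2/s^*.$$
It uses poly evaluations of $\varphi$ and its subgradients, each costing $p\cdot\mathrm{poly}$. Use $h$ as the corresponding column of $P_\nu$, and use $0$ for a zero row. Bit lengths remain poly because $t$ is fixed. There are at most $2np^t$ such problems, so the total time is $p^{t+1}\,\mathrm{poly}$.

The leaves satisfy $\|W_\nu\|_F\le\sqrt n\,(2/s^*)^t$. Let $s=(\max_{\text{leaves}}\|W_\nu\|_F)^{-1/t}$, and output a rational $\hat s\in[2s/3,s]$. Then $\hat s\ge\frac13n^{-1/(2t)}s^*$, and Proposition 2 shows that the output is valid.

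(b) Suppose such a verifier exists, where we may assume $\epsilon\le1$. Fix $r$, and take an $r$-SAT formula with $V$ variables and $L\geq1$ distinct clauses. Then $U=V+L$ is polynomial in $V$. We may assume that $V$ is large and divisible by $t+1$. Split the variables into equal groups $b=0,\dots,t$. Each group has $q=2^{V/(t+1)}$ assignments, indexed by $a$.

*Construction.* Let $R=U^K$, where the integer $K$ depends only on $t$ and $\gamma$ and is chosen below. Let $d$ be a perfect square between $CRV$ and $4CRV$, where $C$ is a large absolute constant. Draw $\Phi=[\phi_1,\dots,\phi_q]\in\mathbb R^{d\times q}$ with independent uniform entries $\pm1/\sqrt d$. By the restricted isometry theorem for sign matrices [19, Theorem 5.2], with probability at least $0.9$,
$$\tfrac12\|\xi\|_2\le\|\Phi\xi\|_2\le2\|\xi\|_2\qquad\text{for all }R\text{-sparse }\xi. \tag{19}$$

Define $\chi_{b,a}\in\{0,1\}^{L+1}$ as follows. Coordinate $0$ equals one. Coordinate $l\ge1$ equals one exactly when assignment $a$ to group $b$ makes no literal of clause $l$ true. Put
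$$f_{b,a}=\phi_a\otimes\chi_{b,a}\in E:=\mathbb R^d\otimes\mathbb R^{L+1},\qquad \Lambda=\sum_{l=1}^L(I_d\otimes e_l^T)^{\otimes(t+1)},$$
where $e_l$ is the $l$th coordinate vector. Then $\|\Lambda\|_2\le L$, and
$$\Lambda(f_{0,a_0}\otimes\cdots\otimes f_{t,a_t})=\operatorname{viol}(a_0,\dots,a_t)\;\phi_{a_0}\otimes\cdots\otimes\phi_{a_t}, \tag{20}$$
where $\operatorname{viol}$ counts the clauses violated by the combined assignment.

The vector $z$ has one block $z_{b,a}\in E^{\otimes t}$ for each pair $(b,a)$. Let $Y_b(z)\in E^{\otimes(t+1)}$ be $\sum_af_{b,a}\otimes z_{b,a}$, with the factor $f_{b,a}$ moved to position $b$. Define
$$Az=(Y_1-Y_0,\ \dots,\ Y_t-Y_0,\ \Lambda Y_0).$$
Here $p=(t+1)q$ and $n=(d(L+1))^t$. The matrix is rational, and $m$, $n$, and the bit lengths of its entries are polynomial in $V$. Its kernel is nontrivial because $np>m$.

*Satisfiable formulas.* Let $(a_0,\dots,a_t)$ be a satisfying assignment. Set $z_{b,a_b}=\bigotimes_{b'\ne b}f_{b',a_{b'}}$, and set all other blocks to zero. All the $Y_b$ coincide, and $\Lambda Y_0=0$ by (20). This kernel vector has $t+1$ nonzero blocks, so $\hat s\le t+1$.

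*Unsatisfiable formulas.* Assume (19), and put $\beta=2\sqrt{L+1}$. Applying (19) in each coordinate of $\chi_{b,a}\otimes v_a$ shows that, for $|J|\le R$ and vectors $v_a$ in any Euclidean space,
$$\frac12\Big(\sum_{a\in J}\|v_a\|_2^2\Big)^{1/2}\le\Big\|\sum_{a\in J}f_{b,a}\otimes v_a\Big\|_2\le\beta\Big(\sum_{a\in J}\|v_a\|_2^2\Big)^{1/2}. \tag{21}$$

Let $z\in\operatorname{Ker}A$, and let $Y$ be the common value of the $Y_b$. Let $J_b$ index the $R$ largest blocks in group $b$. Write $Y=H_b+D_b$, where $H_b$ is the contribution of $J_b$ to $Y_b$.

Sort the blocks of each group by decreasing norm and cut them into batches of $R$. The Euclidean norm of each batch after the first is at most $R^{-1/2}$ times the block-$\ell_1$ norm of the preceding batch. By (21),
$$\sum_b\|D_b\|_2\le\tau:=\beta\|z\|_{\mathrm b1}/\sqrt R.$$

Let $\Pi_b$ project tensor position $b$ orthogonally onto $\operatorname{span}\{f_{b,a}:a\in J_b\}$. Since $\Pi_bH_b=H_b$, we have $\|(I-\Pi_b)Y\|_2\le\|D_b\|_2$. By telescoping, $Y'=\Pi_0\cdots\Pi_tY$ satisfies $\|Y-Y'\|_2\le\tau$. Expand
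$$Y'=\sum_{\mathbf a\in J_0\times\cdots\times J_t}\xi_{\mathbf a}\,f_{0,a_0}\otimes\cdots\otimes f_{t,a_t}.$$
Singular values multiply under tensor products, so (21) gives $\|Y'\|_2\le\beta^{t+1}\|\xi\|_2$. Every assignment violates at least one clause, so (19) and (20) give
$$2^{-(t+1)}\|\xi\|_2\le\|\Lambda Y'\|_2=\|\Lambda(Y'-Y)\|_2\le L\tau.$$
Therefore $\|Y\|_2\le(1+(2\beta)^{t+1}L)\tau$. The lower bound in (21) now yields
$$\|z\|_{\mathrm b\infty}\le2\max_b\|H_b\|_2\le2(\|Y\|_2+\tau)\le C_t\,U^{t/2+2}\,\frac{\|z\|_{\mathrm b1}}{\sqrt R},$$
where $C_t$ depends only on $t$. Thus $s^*\ge U^{K/2-t/2-2}/C_t$.

Since $n\le(4CU^{K+2})^t$ and $2t\gamma<1$, the verifier returns
$$\hat s\ge c\,n^{-\gamma}s^*\ge c'\,U^{K(1/2-t\gamma)-t/2-3}$$
for a constant $c'>0$. Choose $K$ so that this exponent is positive. Then $\hat s>t+1$ for large $V$.

Comparing $\hat s$ with $t+1$ therefore decides satisfiability with error probability at most $0.1$. Constructing $A$ and running the verifier take time $2^{(1-\epsilon/(t+1))V}V^{O(1)}$. The saving $\epsilon/(t+1)$ does not depend on $r$, which contradicts SETH. ∎

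## References

1. Tang, G., Nehorai, A.: Fixed point theory and semidefinite programming for computable performance analysis of block-sparsity recovery. arXiv:1110.1078 (2011)
2. Eldar, Y.C., Mishali, M.: Robust recovery of signals from a structured union of subspaces. IEEE Trans. Inf. Theory 55 (2009)
3. Juditsky, A., Nemirovski, A.: On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. Math. Program. 127 (2011)
4. Juditsky, A., Kılınç Karzan, F., Nemirovski, A., Polyak, B.: Accuracy guaranties for $\ell_1$ recovery of block-sparse signals. Ann. Statist. 40, 3077–3107 (2012)
5. Juditsky, A., Kılınç Karzan, F., Nemirovski, A.: On unified view of nullspace-type conditions for recoveries associated with general sparsity structures. arXiv:1207.1119 (2012)
6. Juditsky, A., Nemirovski, A.: Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182 (2026)
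7. Kelner, J., Koehler, F., Meka, R., Rohatgi, D.: Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409 (2024)
8. Rota, G.-C., Strang, G.: A note on the joint spectral radius. Indag. Math. 22 (1960)
9. Blondel, V.D., Nesterov, Y., Theys, J.: On the accuracy of the ellipsoid norm approximation of the joint spectral radius. Linear Algebra Appl. 394 (2005)
10. Ahmadi, A.A., Jungers, R., Parrilo, P.A., Roozbehani, M.: Joint spectral radius and path-complete graph Lyapunov functions. SIAM J. Control Optim. 52 (2014)
11. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theoret. Comput. Sci. 348 (2005)
12. Gupte, A., Vaikuntanathan, V.: The fine-grained hardness of sparse linear regression. arXiv:2106.03131 (2021)
13. Nesterov, Y.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. 9 (1998)
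14. Boyd, S., El Ghaoui, L., Feron, E., Balakrishnan, V.: Linear Matrix Inequalities in System and Control Theory. SIAM (1994)
15. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. 62 (2001)
16. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry. Cambridge University Press (1997)
17. Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977)
18. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
19. Baraniuk, R., Davenport, M., DeVore, R., Wakin, M.: A simple proof of the restricted isometry property for random matrices. Constr. Approx. 28 (2008)
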